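# Dynamical arrest of the Metropolis algorithm in the high-dimensional hard-sphere liquid

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the local Metropolis algorithm for hard spheres of diameter 1 at packing fraction $\varphi d2^{-d}$, as the dimension $d$ tends to infinity. The container is a flat torus whose volume is $e^{O(d)}$ times that of a sphere, subject to geometric conditions that hold for most lattices. For each fixed $\varphi$ we construct the liquid state, by insertion and deletion of spheres from the empty torus. Suppose that $\varphi$ exceeds the dynamical glass density $4.8067\ldots$ predicted by Parisi and Zamponi. We prove that the algorithm, started from the liquid with any step size $h\le d^{-5/4}$, keeps almost all spheres in cages of radius $O(d^{-1/2})$ for $\exp(d^{1/6})$ sweeps. The liquid may be metastable: we do not prove that it is the equilibrium state.

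## 1 Introduction and results

Let $\Lambda$ be a lattice in $\mathbb R^d$ and $\mathbb T=\mathbb R^d/\Lambda$. Lebesgue measure is normalized so that the unit ball has volume 1. A *packing* is a finite set $X\subset\mathbb T$ whose points are at mutual distances greater than 1. Its packing fraction is $2^{-d}\#X/\mathrm{vol}(\mathbb T)$, and its *free set* $F(X)$ consists of the points at distance greater than 1 from $X$.

For $h\in\,]0,1]$, one step of the Metropolis algorithm $T_h$ [17] chooses a sphere uniformly and proposes a uniform new centre within distance $h$ of the old one. The move is made if the result is a packing. A *sweep* is $\#X$ steps.

Diaconis, Lebeau and Michel [6] found the rate of convergence of this algorithm for a fixed number of small spheres in a Lipschitz domain. They note that their constants depend badly on the dimension, and that the scientific interest of the algorithm lies at densities where the fluid becomes solid. In high dimension, physics predicts where this happens dynamically [13, 16, 19]. Write the packing fraction as $\varphi d2^{-d}$. Let $\xi$ be a standard normal variable with distribution function $\Phi$, and set

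$$\varrho=\Phi'/\Phi,\qquad J(s)=\mathbb E\,\varrho(\xi+s),\qquad \varphi_g=\frac{2}{\max_{s>0}sJ(s)}=4.8067\ldots\tag{1.1}$$

The prediction is that for $\varphi>\varphi_g$ each sphere of the liquid is trapped by its neighbours, although the liquid has no crystalline order. Our goal is to prove this.

Let $W(x,u)=1_{\mathrm{dist}(x,u)\le1}$, viewed as a Markov kernel on $\mathbb T$.

**Definition 1** A sequence of tori is *admissible* if there are constants $K,j_0$ such that, for large $d$, the nonzero vectors of $\Lambda$ have length at least 5, $\mathrm{vol}(\mathbb T)\le K^d$, and

$$|\mathrm{vol}(\mathbb T)\,W^{j_0}(x,u)-1|\le2^{-d}\qquad\forall x,u\in\mathbb T.\tag{1.2}$$

For each $K>5$, a random lattice of covolume $K^d$ gives an admissible torus with probability tending to 1 (Lemma 2.5).

The equilibrium state at these densities is unknown, and the prediction concerns the liquid whether or not a crystal is more stable. We define the liquid by the usual way of preparing it.

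**Definition 2** Fix $\varphi>0$ and put $m=\varphi d$, $\lambda=me^m$, $T_*=\exp(e^{\sqrt d})$. Start from the empty packing. Insert spheres with intensity $\lambda1_{F(X)}(x)\,dx$, and delete each sphere at rate 1. The *liquid* $\mu$ is the law of this process at a uniform random time in $[0,T_*]$.

Call $y(z)=\frac d2(|z|^2-1)$ the *gap* of a vector $z$. Put

$$Y=d^{1/4},\quad R=(1+2Y/d)^{1/2},\quad \mathcal A=\{1<|z|\le R\},\quad k=\lceil d^{1/5}\rceil .$$

In the *Poisson tree*, each vertex of depth less than $k$ has children whose positions relative to it form an independent Poisson process of intensity $m$ on $\mathcal A$. Let $\hat\mu$ be the probability on pairs $(X,x_0)$, $x_0\in X$, proportional to $\mu$ times counting measure.

**Theorem 1.1** *Fix $\varphi>0$ and an admissible sequence of tori. As $d\to\infty$ the following hold.*

(i) *Under $\mu$, the packing fraction is $(\varphi+o(1))d2^{-d}$ with probability tending to 1.*

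(ii) *For all $h\in\,]0,1]$ and $n\le T_*^{1/4}$, one has $\|\mu T_h^n-\mu\|_{TV}=o(1)$.*

(iii) *Join two centres when their distance is at most $R$. Under $\hat\mu$, the neighbourhood of depth $k$ of $x_0$, with its edge vectors, is within $e^{-cd}$ of the Poisson tree in total variation, for some $c>0$.*

For $\varphi>\varphi_g$, let $s_*$ be the smallest solution of $\varphi sJ(s)=2$, and put $a_*=s_*^2/2$. Our main result is the following.

**Theorem 1.2** *Fix $\varphi>\varphi_g$, $\epsilon>0$ and an admissible sequence of tori, and let $0<h\le d^{-5/4}$. Run $T_h$ from $\mu$ for $\exp(d^{1/6})$ sweeps. With probability tending to 1, all but a fraction $\exp(-d^{1/6})$ of the centres stay, during the whole run, in fixed balls of radius*

$$\sqrt{(a_*+\epsilon)/d}.$$

The threshold and the radius are those predicted in [16, 19]. The range of $h$ includes $h\asymp d^{-3/2}$, the scale at which, by Theorem 1.1(iii), a positive fraction of the moves is accepted. With that step size an isolated sphere would leave such a ball in $O(d^2)$ sweeps.

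**Corollary 1.3** *Under the assumptions of Theorem 1.2, let $X$ have law $\mu$ and let $\pi_X$ be the uniform law on packings of $\#X$ unlabelled spheres. Then*

$$\min_{n\le\#X\exp(d^{1/6})}\|T_h^n(X,\cdot)-\pi_X\|_{TV}\to1\quad\text{in probability.}$$

These results have limits. They concern $d\to\infty$ on admissible tori, which excludes cubic boxes and the infinite-volume limit in fixed dimension. We do not prove that $\mu$ is the equilibrium measure (see Remark 1). We make no claim about the speed of $T_h$ for $\varphi\le\varphi_g$, and the exponent $1/6$ is not optimized.

Exceptional jammed packings can stop the algorithm even at low density [12]. The packings here are typical ones for the liquid. The derivations of (1.1) in [16, 19], and of the equation of state $\lambda=me^m$ in [8], are not rigorous; see [11] for a recent discussion. The rigorous results we know of go in the other direction. Göbel et al. [9] prove optimal mixing of a heat-bath chain in boxes up to a small constant multiple of $d2^{-d}$, and they quote slow mixing above $4.8\,d2^{-d}$ as a prediction. See also [14] for the insertion and deletion chain.

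Theorem 1.1 is proved in Sect. 2. A martingale argument shows that the free set stays evenly spread. Its variance bound adapts the treatment of codegrees by Campos, Jenssen, Michelen and Sahasrabudhe [4].

Theorem 1.2 is proved in Sects. 3 and 4. We construct an estimate of the centre of a sphere's cage that barely changes under the dynamics. It is computed recursively along the tree, each step being the minimization of a locally convex function. The link between reconstruction on trees and slow dynamics comes from Montanari and Semerjian [18], and the choice of the function follows the optimal loss of [2]. We locate the minimum by the iteration of [1, 3]. Convexity is proved by a Gaussian comparison made after that iteration, an idea of Celentano [5].

Section 5 applies the theorem to rates of convergence. We use standard concentration inequalities for Gaussian, spherical and Poisson variables, and standard bounds on norms of random matrices [22], without further comment.

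## 2 A proof of Theorem 1.1

In this section $c,C>0$ depend only on $\varphi,K,j_0$, and $d$ is large. A packing has at most $(2K)^d$ points, and $R^d\le e^Y$.

**Proposition 2.1** *There is $\eta=e^{-cd}$ such that, for every $x\in\mathbb T$ and every measurable $g:\mathbb T\to[0,1]$ supported in $B(x,R)$,*

$$\mu\Big(x\in F(X),\ \Big|\lambda\int_{F(X)}g-m\int g\Big|>\eta\Big)\le T_*^{-1/2}.\tag{2.1}$$

*Moreover $\lambda\,\mathrm{vol}\,F(X)=(1+O(\eta))\,m\,\mathrm{vol}(\mathbb T)$ outside an event of probability $T_*^{-1/2}$.*

We first set up the proof. Put

$$r=(2Ke^\varphi)^{-8},\quad r_1=(1-r^2/20)^{1/2},\quad\delta=r^{d/2},\quad\theta=r_1^d,\quad\varepsilon=\theta^{1/4},\quad\eta=\theta^{1/8}.$$

Then $\theta\ge2^{-d}$ and $\delta=(2K)^{-4d}e^{-4m}$. Fix a net in $\mathbb T$ of mesh $e^{-d^2}$ with at most $e^{Cd^3}$ points. If $\mathrm{dist}(x,z)\ge r/2$, the lens $B(x,R)\cap B(z,R)$ lies in a ball of radius $r_1$ centred at a point of the net.

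Let $m_t$ solve $m_t'=\beta_t-m_t$, $m_0=0$, where $\beta_t=\lambda e^{-m_t}$. Then

$$\int_0^te^{s-t}\beta_s\,ds=m_t\le m,\qquad m-m_t\le me^{-t},\qquad\int_s^t\beta\le m(1+t-s).\tag{2.2}$$

Let $X_t$ be the process of Definition 2, and set

$$F_t=F(X_t),\qquad b_t=\lambda W1_{F_t},\qquad E_t=\{x:\mathrm{dist}(x,X_t)<r\}.$$

Note that $\mathrm{vol}(E_t)\le(2K)^d\delta^2$. Let $\tau$ be the first time at which one of the following fails:

$$\begin{gathered}b_t\le(1+\eta)\beta_t\ \text{ on }\mathbb T,\qquad b_t\ge(1-\eta)\beta_t\ \text{ off }E_t,\\ \lambda\,\mathrm{vol}(F_t\cap B(x,r_1))\le10\,\theta\beta_t\quad\forall x.\end{gathered}\tag{2.3}$$

Reveal the lifetime of each sphere at its birth, and fix a time $T$. The spheres that survive until $T$ are born with intensity $e^{t-T}\lambda1_{F_t}(z)\,dz\,dt$. For $t\le T$, let $G_t$ be the free set of those born by time $t$, so that $G_T=F_T$. Put

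$$A_t^T=\int_0^te^{s-T}b_s\,ds,\qquad\nu_t(du)=1_{G_t}(u)e^{A^T_t(u)}du,\qquad M_t(g)=\int g\,d\nu_{t\wedge\tau}.$$

For $g\ge0$, $M_t(g)$ is a martingale with only negative jumps. For $t\le\tau$ we have $A_t^T\le2m$.

**Lemma 2.2** *Let $0\le g\le1$ and $I=\max(\int g,\delta)$. Each of the following events has probability at most $\exp(-\theta^{-1/3})$:*

(a) $\sup_{t\le T}M_t(g)>\int g+\varepsilon I$;

(b) $\mathrm{dist}(x,X_T)\ge r/2$ *and* $M_T(g)<\int g-\varepsilon$, *provided $g$ is supported in $B(x,R)$.*

*Proof* Before $\tau$, the predictable variation satisfies

$$\frac{d\langle M\rangle_t}{dt}=e^{t-T}\iint g(u)g(v)\,\lambda\,\mathrm{vol}\big(F_t\cap B(u,1)\cap B(v,1)\big)\,\nu_t(du)\nu_t(dv).$$

Separate the pairs at distance at least $r$ from the others. By (2.3), the right side is at most

$$e^{t-T}\beta_t\,(10\,\theta M_t^2+2r^de^{2m}M_t).$$

Since $r^de^{2m}\le\theta\delta$, we get $\langle M\rangle\le Cm\theta I^2$ as long as $M\le2I$. As the jumps are negative, $\exp(sM-s^2\langle M\rangle/2)$ is a supermartingale for $s>0$. So (a) has probability at most $\exp(-\varepsilon^2/Cm\theta)$.

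For (b), stop also when $M>2I$, or when a ball of radius $r_1$ centred on the net has $\nu_t$-mass above $2\theta$. By the bound just proved, this is unlikely enough to be ignored. Let $M'$ be the compensated sum of the jumps of $M$ caused by births at distance at least $r/2$ from $x$. Its jumps are at most $2\theta$ in size, and $\langle M'\rangle\le V=Cm\theta e^{2Y}$. Freedman's inequality [7] gives

$$\mathbb P(M'_T\le-\varepsilon)\le\exp\big(-\varepsilon^2/(2V+4\theta\varepsilon)\big).$$

If $\mathrm{dist}(x,X_T)\ge r/2$, there are no other jumps, and $M_T-M_0\ge M'_T$. □

**Lemma 2.3** *Outside an event of probability $T_*^{-1}$, one has $\tau>T_*$. Moreover, for $t\le T_*$ there are functions $\psi_t\ge0$ and $D_t$ with*

$$\lambda1_{F_t}=\beta_t\psi_te^{-D_t},\qquad\|D_t\|_\infty\le d^C\varepsilon,\qquad\|\psi_t-1_{F_t}e^{A_t^t}\|_{L^1}\le\delta.\tag{2.4}$$

*Proof* Apply Lemma 2.2 at all times $T\le T_*+1$ of a grid of spacing $T_*^{-3}$. Use the test functions $1_{B(x,1)}$, $1_{B(x,r_1)}$ and $W^j(x,\cdot)W(\cdot,z)$, with $1\le j<j_0$ and $x,z$ in the net.

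The jump rate of $X_t$ is at most $e^{Cd}$. So, except with probability $e^{Cd}T_*^{-2}$, no two jumps are within $2T_*^{-3}$ of each other. Then every $t\le T_*$ has an adjacent grid time with no jump in between. By continuity in $x,z$, for all $t\le\tau\wedge T_*$ the function $\phi_t=1_{F_t}e^{A_t^t}$ satisfies

$$\begin{gathered}W\phi_t\le1+C\varepsilon,\qquad W\phi_t\ge1-C\varepsilon\ \text{ off }E_t,\qquad\int_{B(x,r_1)}\phi_t\le3\theta,\\ \int W^j(x,u)\phi_t(u)W(u,z)\,du\le(1+\varepsilon)W^{j+1}(x,z)+C\delta.\end{gathered}\tag{2.5}$$

The rest of the proof is deterministic, with $t\le\tau\wedge T_*$.

Put $x_t=x$ if $x\notin E_t$. Otherwise let $x_t$ be a point outside $E_t$ chosen as a function of $X_t$. Define

$$D_t(x)=\int_0^te^{s-t}(b_s(x_s)-\beta_s)\,ds,\qquad\psi_t=1_{F_t}e^{m_t+D_t}.$$

Then $\|D_t\|_\infty\le m\eta$ and $\|\psi_t-\phi_t\|_{L^1}\le e^{2m}\lambda(2K)^d\delta^2\le\delta$. Hence (2.5) holds for $\psi_t$, with $4\theta$ in place of $3\theta$.

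Let $P_t(x,du)$ be the Markov kernel proportional to $W(x_t,u)\psi_t(u)\,du$. Expanding $b_t=\beta_tW(\psi_te^{-D_t})$ and using $\eta^2=\varepsilon$, we find

$$\partial_tD_t=-D_t-\beta_tP_tD_t+\beta_te_t,\qquad\|e_t\|_\infty\le Cm^2\varepsilon.\tag{2.6}$$

Consider a product $P_{t_1}\cdots P_{t_{j_0}}$. The paths that meet one of the sets $E_{t_i}$ after the first step have mass $O(\delta)$. For the other paths, apply the second line of (2.5) repeatedly from the left, and then (1.2). Their contribution is at most

$$(1+C\varepsilon)\,\psi_{t_{j_0}}(u)\,du/\mathrm{vol}(\mathbb T).$$

This measure has mass at most $1+C\varepsilon$ and does not depend on the starting point. So the product multiplies the oscillation $\mathrm{osc}=\sup-\inf$ of a function by at most $C\varepsilon$.

Expand the propagator of $\partial_t+\beta_tP_t$ from $s$ to $t$ as a time-ordered series, and put $B=m(1+t-s)$. The propagator multiplies oscillations by at most

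$$\sum_{j\ge0}\frac{B^j}{j!}(C\varepsilon)^{\lfloor j/j_0\rfloor}\le(1+B)^{j_0}e^{B(C\varepsilon)^{1/j_0}}\le C(1+B)^{j_0}e^{(t-s)/2}.$$

Duhamel's formula and (2.2) give $\mathrm{osc}\,D_t\le d^C\varepsilon$. Now (2.6) reads

$$\partial_tD_t=-(1+\beta_t)D_t+O(\beta_td^C\varepsilon),$$

whence $\|D_t\|_\infty\le d^C\varepsilon$. This proves (2.4).

Together with (2.5), it shows that (2.3) holds at time $\tau\wedge T_*$ with $\eta/2$ in place of $\eta$ and 5 in place of 10. By right continuity, $\tau>T_*$. □

*Proof of Proposition 2.1* Times before $d^2$ have weight $d^2/T_*$. At a later time $T$, we have $\beta_T=m(1+O(me^{-d^2}))$. If $x\in F_T$ and the events of Lemmas 2.2 and 2.3 do not occur, then

$$\lambda\int_{F_T}g=m\int g+O(d^Ce^Y\varepsilon).$$

This gives (2.1). The last assertion follows by integrating the first line of (2.3) over $\mathbb T$. □

Let $\pi$ be the Poisson process of intensity $\lambda$ conditioned to be a packing. It is reversible for $X_t$, and it satisfies

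$$\mathbb E_\pi\sum_{x\in X}\Psi(x,X\setminus x)=\lambda\,\mathbb E_\pi\int_{F(X)}\Psi(x,X)\,dx.\tag{2.7}$$

**Lemma 2.4** *The density $f=d\mu/d\pi$ satisfies*

$$\iota:=\mathbb E_\pi\sum_{x\in X}|f(X)-f(X\setminus x)|\le e^{Cd}T_*^{-1/2}.$$

*Proof* Let $f_t$ be the density of $X_t$. The initial relative entropy is $-\log\pi(\emptyset)\le\lambda K^d$. It decreases at a rate at least

$$\mathbb E_\pi\sum_{x\in X}\big(\sqrt{f_t(X)}-\sqrt{f_t(X\setminus x)}\big)^2.$$

Average over $[0,T_*]$, and use the Cauchy–Schwarz inequality and (2.7). □

It follows that (2.7) holds for $\mu$ with error $\iota\|\Psi\|_\infty$. Its $n$-fold iterate, for sums over $n$ distinct centres, holds with error $e^{Cdn}T_*^{-1/2}\|\Psi\|_\infty$. For $n\le\exp(d^{0.46})$ and bounded $\Psi$ this is below $T_*^{-1/3}$. We call such errors *negligible*.

*Proof of* (i). Use the cases $n=1,2$, the last assertion of Proposition 2.1, and Chebyshev's inequality.

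*Proof of* (ii). Define the *corrected chain* by accepting a legal move $X\to X'$ only with probability $\min(1,f(X')/f(X))$. It is reversible for $\mu$.

If the move takes $x$ to $x'$, then $X\setminus x=X'\setminus x'$, so

$$|f(X)-f(X')|\le|f(X)-f(X\setminus x)|+|f(X')-f(X'\setminus x')|.$$

Since $T_h$ is reversible for $\pi$, an extra rejection has probability at most $2\iota$ per step. Hence the two chains, started from $\mu$, agree for $T_*^{1/4}$ steps with probability $1-o(1)$.

*Proof of* (iii). Put $l_*=\lceil10me^Y\rceil$ and $n_*=2l_*^k\le\exp(2d^{9/20})$. Let $l\le l_*$, and let $\Psi:(x+\mathcal A)^l\to[0,1]$ be deterministic. Apply (2.1) to each variable in turn, with the others frozen. On the event $x\in F(X)$ this gives

$$\lambda^l\int_{F(X)^l}\Psi=m^l\int\Psi+O\big(l\eta\,(m\,\mathrm{vol}\,\mathcal A)^l\big),\tag{2.8}$$

up to a term of negligible expectation. Take $\Psi=1$ and $l=l_*$, and use the iterate of (2.7). We obtain

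$$\mu(\text{some centre has at least }l_*\text{ neighbours})\le e^{-d^2}.\tag{2.9}$$

Explore the graph from $x_0$ breadth first, listing new vertices in random order.- The *state* $\mathbf x$ records the discovered points, the tree, and the vertices already explored.
- Exploring a vertex $x$ reveals the set $\mathcal N$ of its undiscovered neighbours.
- We stop if $\#\mathcal N\ge l_*$ or if a cycle appears. There are thus at most $n_*$ steps.

For a test function $0\le\Psi\le1$, the iterate of (2.7) gives, up to a negligible error,

$$\mathbb E_{\hat\mu}[\Psi(\mathbf x,\mathcal N);\#\mathcal N=l]=\int\mathsf j(d\mathbf x,dX)\,\frac{\lambda^l}{l!}\int_{(F(X)\cap(x+\mathcal A))^l}\Psi(\mathbf x,z)\chi(\mathbf x,z)\,dz.$$

Here $X$ stands for the remaining centres. The measure $\mathsf j$ does not depend on $l$, is carried by $\{x\in F(X)\}$, and has density at most $e^{Cdn_*}$ with respect to $d\mathbf x\,\mu(dX)$. The indicator $\chi$ requires the new points to avoid the explored balls and to form a packing with the discovered points. It does not depend on $X$.

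Two balls of radius $R$ whose centres are at distance at least 1 overlap in volume at most $e^{-d/8}$. So a Poisson sample on $x+\mathcal A$ has $\chi=1$, and causes no stop, except with probability $e^{-cd}$. Summing (2.8) over $l<l_*$ and using (2.9), we get

$$\mathbb E_{\hat\mu}\Psi=\int\mathsf j'(d\mathbf x)\big(\mathbb E_{\rm Poisson}\Psi(\mathbf x,\cdot)+O(e^{-cd})\big)+O(e^{-cd}),$$

where $\mathsf j'$ is $e^{m\,\mathrm{vol}\,\mathcal A}$ times the marginal of $\mathsf j$.

Taking $\Psi$ independent of $\mathcal N$ shows that $\mathsf j'$ is the law of the state up to $O(e^{-cd})$. Each step can therefore be coupled with a step of the Poisson tree with error $O(e^{-cd})$. Summing over the $n_*=e^{o(d)}$ steps completes the proof of Theorem 1.1. □

**Lemma 2.5** *For $K>5$, there is $j_0$ such that a Haar-random lattice of covolume $K^d$ satisfies the conditions of Definition 1 with probability tending to 1.*

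*Proof* By Siegel's theorem [20], the mean of a sum over the nonzero lattice vectors is the corresponding integral divided by the covolume. So the mean number of nonzero vectors shorter than 5 is $(5/K)^d$.

Let $w$ be the uniform density on the unit ball and let $j_0$ be even. By Poisson summation, the left side of (1.2) is at most the sum of $\hat w^{j_0}$ over the nonzero dual vectors. This sum has mean $K^dw^{*j_0}(0)$.

Now $w$ is at most $C\sqrt d$ times the Gaussian density of covariance $d^{-1}\mathrm{Id}$. The mean is thus at most $(C\sqrt d)^{j_0}(K^2e/j_0)^{d/2}$. Take $j_0\ge16eK^2$ and apply Markov's inequality. □

## 3 Locating the centre of a cage

We consider one vertex of the Poisson tree, placed at the origin, together with its children. Each child reports an estimate of the centre of its own cage. The estimate for the vertex will be a local minimum of a function of these reports, so it will not move when the vertex moves.

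From now on $\varphi>\varphi_g$, and constants may also depend on $\epsilon$. The auxiliary notation of Sect. 2 is released.

Put $q_\Delta(y)=\Phi(y/\sqrt\Delta+\sqrt\Delta/2)$. Given $a>0$ and a probability $\sigma$ on $]0,\infty[$, write $\langle\cdot\rangle$ for integration against

$$\varphi e^y\Big(\int q_\Delta(y)\,\sigma(d\Delta)\Big)dy\otimes N(0,a)(d\zeta).\tag{3.1}$$

Set $p=y+\zeta+a/2$ and $\xi_0=(\zeta+a)/\sqrt a$. In these variables (3.1) has density

$$\varphi e^p\,\Phi'(\xi_0)\int q_\Delta(p+a/2-\sqrt a\,\xi_0)\,\sigma(d\Delta).$$

So $p$ has marginal $\varphi e^pq(p)\,dp$, where $q=\int q_{a+\Delta}\,\sigma(d\Delta)$. Gaussian integration by parts gives

$$\mathbb E[\xi_0\mid p]=-\sqrt a\,q'/q,\qquad\mathrm{Var}(\xi_0\mid p)=1+a(\log q)''.\tag{3.2}$$

For a function $G$ of $p$, put

$$\beta=-G',\qquad w=\frac\beta{1-\beta},\qquad\omega=\xi_0+\frac G{\sqrt a}.$$

For the functions used below, integration by parts gives $\langle\beta\rangle=\langle G\rangle+\langle Gq'/q\rangle$.

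**Lemma 3.1** *Let $a=a_*$, $\sigma=\delta_a$ and $G=aq'/q$. Then $0<\beta<1/2$, and*

$$\langle G^2\rangle=a,\qquad\langle\beta\rangle=1+\langle G\rangle,\tag{3.3}$$

$$\kappa:=\langle\beta^2\rangle<\tfrac12,\qquad\langle w\omega^2\rangle=\langle\beta\rangle,\qquad\langle w^2\omega^2\rangle\le2\kappa.\tag{3.4}$$

*Proof* Recall that $\varrho'(t)=-\varrho(t)(t+\varrho(t))\in\,]-1,0[$. Hence $(\log\varrho)''=-1-\varrho'<0$, and the convolution $J$ is log-concave. So $\log(sJ)$ is strictly concave, and $(sJ)'>0$ at $s_*$.

For any $s>0$, take $a=s^2/2$, $\sigma=\delta_a$ and $t=p/s+s/2$. Then $G=\frac s2\varrho(t)$, $\beta=-\varrho'(t)/2$ and $e^pq\,dp=se^{st-s^2/2}\Phi(t)\,dt$. Therefore

$$\langle Gq'/q\rangle=\frac{\langle G^2\rangle}a=\frac{\varphi sJ(s)}2,\qquad\langle\beta^2\rangle=-\frac{\varphi s}4\,\mathbb E[(t+\varrho)\varrho'],\tag{3.5}$$

where $t=\xi+s$ in the expectation. At $s=s_*$ this gives (3.3).

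We have $\varrho''=-t\varrho'-2\varrho\varrho'-\varrho$ and $\mathbb E[t\varrho']=sJ'+\mathbb E\varrho''$. Together they give $-\mathbb E[(t+\varrho)\varrho']=(J-sJ')/2$. Thus

$$\kappa=\tfrac14\big(1-s_*J'(s_*)/J(s_*)\big)<\tfrac12 .$$

Finally, (3.2) gives $\mathbb E[\omega^2\mid p]=1-\beta$, which implies the rest of (3.4). □

We need a truncated $G$ which satisfies (3.3) exactly for all nearby $\sigma$. Take $s$ slightly larger than $s_*$, and put $a=s^2/2$. Let $G_1$ vanish near $+\infty$ and have derivative $(aq_{2a}'/q_{2a})'$ times a smooth compactly supported cutoff equal to 1 on $[-L,L]$.

Let $\sigma$ be any law on $[a-\epsilon_1,a+\epsilon_1]$, and put $G_2=G_1/\langle G_1q'/q\rangle$. Since $\varphi sJ(s)>2$, (3.5) shows that $\langle G_2^2\rangle$ is slightly less than $a$ when $L$ is large and $\epsilon_1$ is small.

Choose a combination $\psi$ of two fixed disjoint bumps in $[0,1]$, the first with coefficient 1, such that $\langle\psi q'/q\rangle=0$. Put $G=G_2+\tau\psi$, where $\tau>0$ is the small number for which $\langle G^2\rangle=a$.

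This $G$ depends continuously on $\sigma$, and satisfies (3.3) and $0\le\beta\le2/3$. By dominated convergence, the integrals in (3.4) are as close as we wish to their values in Lemma 3.1. We also arrange $a+\epsilon_1<a_*+\epsilon$.

Define a convex function $\ell$, vanishing on some half-line $[P,\infty[$, by

$$-\ell'(p+G(p))=G(p),\qquad\text{so that}\quad\ell''(p+G(p))=w(p)\le2.$$

Its derivatives are bounded, uniformly in $\sigma$.

We now describe the estimate. Its parameters are chosen in the order

$$s,\ L,\ \epsilon_1,\ Y_1,\ \epsilon_2,\ \epsilon_3,\ Y_2,\ t,\ \epsilon_4,$$

independently of $d$ and $\sigma$. Each $Y_i$, and the integer $t$, is large in terms of the preceding parameters. Each $\epsilon_i$ is small in terms of them.

The input consists of reports $z_j\in\mathbb R^d$, with gaps $y_j=y(z_j)$, and a *mark* $u^0$ with $|u^0|^2=ad$. Put

$$n_j(u)=z_j+\frac ud,\qquad p_j(u)=y(n_j(u))=y_j+z_j\cdot u+\frac{|u|^2}{2d},\qquad f(u)=\sum_j\ell(p_j(u)).$$

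Thus $f$ depends only on the distances from the point $-u/d$ to the reports, and

$$\nabla f=\sum_j\ell'(p_j)n_j,\qquad\nabla^2f=\sum_j\ell''(p_j)n_jn_j^T+\frac1d\sum_j\ell'(p_j)\,\mathrm{Id}.\tag{3.6}$$

Let $0\le\chi\le1$ be smooth, equal to 1 for $|y|\le Y_2-2$ and to 0 for $|y|\ge Y_2-1$. Define $\vartheta>0$ and $\alpha$ by $\vartheta^2\langle\chi^2G^2\rangle=a$ and $\alpha=\vartheta\langle\chi\beta\rangle$. Let $Z$ have as rows the $z_j$ with $|y_j|\le Y_2$. Starting with $g^{-1}=0$, iterate

$$\zeta^i=Zu^i-g^{i-1},\qquad g^i_j=\vartheta\chi(y_j)G(y_j+\zeta_j^i+a/2),\qquad u^{i+1}=Z^Tg^i+\alpha u^i,\tag{3.7}$$

and put $\bar u=u^t$.

Let $\hat u$ be the minimizer of $f$ on the closed ball of centre $\bar u$ and radius $\epsilon_3\sqrt d$, provided it is unique and satisfies $||\hat u|^2/d-a|\le\epsilon_1$. Otherwise let $\hat u=u^0$. The *estimated centre* is $-\hat u/d$. This rule commutes with rotations.

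We apply the rule to a *random star*:

- $(x_j)$ is a Poisson process of intensity $m$ on $\mathcal A$;
- the $u_j$ are independent and rotation invariant, and $|u_j|^2/d$ has law $\sigma$;
- the reports are $z_j=x_j-u_j/d$, and $u^0$ is independent of them.

Call $j$ *outer* if $y(x_j)\ge Y/4$, and put $c_0=(1-\sqrt{2\kappa})/2$.

**Proposition 3.2** *There is $\kappa_1<1$ such that, with probability at least $1-e^{-c\sqrt d}$ and uniformly in $\sigma$, the star is* good *in the following sense.*

(a) *One has $\nabla f(\hat u)=0$, $|\hat u-\bar u|\le\epsilon_3\sqrt d/2$ and $||\hat u|^2/d-a|\le\epsilon_1/2$. Each outer $j$ has $y_j>Y_2$ and $p_j(\hat u)>P+1$.*

(b) *One has $\nabla^2f\succeq c_0/2$ on $B(\bar u,2\epsilon_3\sqrt d)$. This remains true after deleting any one index and any set of outer indices.*

(c) *The set $S=\{j:|y_j|\le Y_2\text{ or }p_j(\hat u)\le P+1\}$ has at most $Cd$ elements. The matrix with rows $n_j(\hat u)$, $j\in S$, has norm at most $C\sqrt{\log d}$, and $\|Z\|\le C$.*

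(d) *Put $H=\nabla^2f(\hat u)$, $r_j=\ell''(p_j(\hat u))H^{-1}n_j(\hat u)$ and $Q=\sum_jr_jr_j^T$. Then $\|Q\|\le C$ and $\operatorname{tr}Q\le\kappa_1d$.*

The reports form a Poisson process of intensity at most $m$. Given their gaps, their directions are independent and uniform. On bounded intervals, the intensity of the gaps divided by $d$ approaches the $y$-marginal of (3.1). Indeed,

$$y(z+u_j/d)=y(z)+z\cdot u_j+|u_j|^2/2d,$$

and $z\cdot u_j$ is asymptotically normal given $|u_j|$.

The next lemma controls the reports with large gaps.

**Lemma 3.3** *Outside an event of probability $e^{-cd}$, the following holds for $i=1,2$ and all $u$ with $|u|^2\le(a+1)d$. The set $S'=\{j:|y_j|>Y_i,\ p_j(u)\le P+1\}$ satisfies*

$$\#S'\le Cd/Y_i^2,\qquad\Big|\sum_{j\in S'}\ell'(p_j(u))n_j(u)\Big|\le C\sqrt d/Y_i,$$

*with $C$ independent of $Y_1,Y_2$. The same bounds hold for subsets of $S'$, and the matrix with rows $n_j(u)$, $j\in S'$, has norm at most $C\sqrt{\log d}$.*

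*Proof* At most $Cde^{-Y_i}$ reports have $y_j<-Y_i$, and their matrix has bounded norm.

All gaps are $O(\sqrt d)$. Divide those above $Y_i$ into $O(\log d)$ dyadic ranges $[y,2y]$. Such a range contains $M\le Cde^{2y}$ reports. By a union bound, every set of $n\le d$ of them forms a matrix of squared norm at most $C(1+\frac nd\log\frac{eM}n)$.

Take $n=\lceil C_1d/y^2\rceil$. If $Y_1$ is large in terms of $C_1$, the bound is at most $2C$. An index of $S'$ in this range has $z_j\cdot u\le-y/2$. If there were $n$ such indices, we would have $ny^2/4\le2C(a+1)d$, which is false for large $C_1$.

So the range contributes at most $C_1d/y^2$ indices, and their matrix has bounded norm. Since $\ell'$ is bounded, summing over the ranges proves the lemma. □

For the other reports we first replace $Z$ by a Gaussian matrix. Fix numbers $y_j\in[-Y_2,Y_2]$ whose counting measure, divided by $d$, converges to the $y$-marginal of (3.1) on that interval. Let $A$ have independent $N(0,1/d)$ entries and rows $A_j$. Run (3.7) with $A$ in place of $Z$, and put

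$$u=u^t,\quad\bar p_j=y_j+\zeta^t_j+a/2,\quad w_j=w(\bar p_j),\quad N_j=A_j+u/d,\quad I=\{j:|y_j|\le Y_1\}.$$

Define $p^A_j(v)=y_j+A_j\cdot v+|v|^2/2d$ and $f_A=\sum_j\ell(p_j^A)$. For a set $D$ of indices, let

$$H_D=\sum_{j\in I\setminus D}w_jN_jN_j^T-\langle G\rangle\,\mathrm{Id}.$$

**Lemma 3.4** *Given $\gamma>0$, if $Y_2$ and then $t$ are large enough, the following hold with probability tending to 1.*

(a) *One has $|u|^2/d=a+o(1)$ and $d^{-1}\sum_IG(\bar p_j)=\langle G1_{|y|\le Y_1}\rangle+o(1)$. The vectors $(p_j^A(u)-\bar p_j-G(\bar p_j))_j$ and $\nabla f_A(u)$ have norms at most $\gamma\sqrt d$.*

(b) *One has $H_D\succeq\frac34c_0$ whenever $\#D\le\epsilon_2d$.*

(c) *One has $d^{-1}\sum_Iw_j^2|H_\emptyset^{-1}N_j|^2\le\kappa'$, where $\kappa'<1$ depends only on $\varphi$.*

*Proof* We use the state evolution theorem [1, Lemma 1]. For the Lipschitz iteration (3.7) and fixed $t$, it states the following.

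- The empirical law of $(y_j,\zeta_j^0,\dots,\zeta_j^t)$ converges, together with its second moments.
- In the limit, $(\zeta^i)$ is a centred Gaussian vector independent of $y$, with covariance $\Sigma_{il}=\lim u^i\cdot u^l/d$.
- One has $\Sigma_{0l}=0$ for $l>0$, and $\Sigma_{i+1,l+1}=\lim g^i\cdot g^l/d=\langle g^ig^l\rangle$.

(a) By the choice of $\vartheta$, $\Sigma_{ii}=a$. Also $\Sigma_{i+1,l+1}=\Upsilon(\Sigma_{il})$, where $\Upsilon$ is increasing and convex on $[0,a]$ by the Hermite expansion. It satisfies $\Upsilon(0)>0$, $\Upsilon(a)=a$ and $\Upsilon'(a)=\vartheta^2\langle\chi^2\beta^2\rangle<1$.

So the iterates $\Upsilon^i(0)$ increase strictly to $a$, and $\Sigma_{il}=\Upsilon^{i\wedge l}(0)$ for $i\ne l$. In particular $\Sigma$ is positive definite. The limits of $|u^{t+1}-u^t|^2/d$ and $|g^t-g^{t-1}|^2/d$ tend to 0 as $t\to\infty$.

Gaussian tails show that $\langle(G-\vartheta\chi G)^2\rangle$ and $|\alpha-\langle\beta\rangle|$ are $O(e^{-cY_2^2})$. Since $p_j^A(u)=\bar p_j+g_j^{t-1}+o(1)$, the first vector in (a) has norm at most $e_1\sqrt d$, where $e_1=Ce^{-cY_2^2}+o_t(1)$. It follows that $(-\ell'(p_j^A(u)))_j$ is within $Ce_1\sqrt d$ of $g^t$.

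As $\|A\|\le Ce^{Y_2/2}$, we obtain

$$-\nabla f_A(u)=u^{t+1}-(\alpha-\langle G\rangle)u^t+O(e^{Y_2/2}e_1\sqrt d).$$

By (3.3), this is as small as required.

(b) Let $U=\mathrm{span}(u^0,\dots,u^t)$ and $V=\mathrm{span}(g^0,\dots,g^{t-1})$, with orthogonal projections $P_U,P_V$. The iteration reveals $A$ on $U$ and $A^T$ on $V$, and $A^TV\subset U$. Given this information,

$$A=AP_U+P_V^\perp A'P_U^\perp\tag{3.8}$$

in law, where $A'$ is an independent copy of $A$.

Write a vector of norm $\sqrt d$, up to sign, as

$$v=\sqrt{(1-x)d}\;u/|u|+v_1+v_2,$$

where $v_1\in U\cap u^\perp$, $v_2\perp U$ and $|v_1|^2+|v_2|^2=xd$. Let $N$ be the matrix with rows $N_j$. We examine the three terms of $Nv$.

First, $Nu=\zeta^t+g^{t-1}+|u|^2/d$. So the first term is $\sqrt{1-x}\,\omega$, up to a vector of norm $O(e_1\sqrt d)$. Here $\omega_j$ is $\omega$ evaluated at $(y_j,\zeta^t_j)$.

Second, if $v_1=\sum_i\lambda_iu^i$, then

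$$Nv_1=\sum_i\lambda_i\zeta^i+\sum_i\lambda_ig^{i-1}.$$

The first sum is asymptotically Gaussian with variance $|v_1|^2/d$, and independent of $(y,\zeta^t)$. The second lies in $V$ and has norm at most $|v_1|+o(\sqrt d)$. These statements are uniform in $v_1$ because $\Sigma$ is positive definite.

Third, $Nv_2=P_V^\perp A'v_2$. To treat this term we write

$$\sum_{I\setminus D}w_j(Nv)_j^2=\max_\theta\Big\{2\theta\cdot Nv-\sum_j\theta_j^2/w_j\Big\},\tag{3.9}$$

where $\theta$ is supported in $\{j\in I\setminus D:w_j>0\}$.

We use Gordon's inequality [10, 21] in the following form. Let $\mathsf G$ be a standard Gaussian matrix and $\xi,\xi'$ independent standard Gaussian vectors. For compact families of vectors $v_i,\theta_{il}$ and numbers $c_{il}$,

$$\mathbb P\Big(\min_i\max_l\{\theta_{il}\cdot\mathsf Gv_i+c_{il}\}<0\Big)\le2\,\mathbb P\Big(\min_i\max_l\{|v_i|\,\xi\cdot\theta_{il}+|\theta_{il}|\,\xi'\cdot v_i+c_{il}\}\le0\Big).$$

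Apply this with $i=(v,D)$ and $|\theta|\le C\sqrt d$, to the vectors $v_2$ and $P_V^\perp\theta$. We have $|\xi'|=(1+o(1))\sqrt d$ and $|P_V\xi|=o(\sqrt d)$, and

$$|P_V\theta||v_1|+|P_V^\perp\theta||v_2|\le|\theta|\sqrt{xd}.$$

So, up to an error $O(e_1d)+o(d)$, it suffices to bound from below the maximum over $\theta$ of

$$2\theta\cdot(\sqrt{1-x}\,\omega+\phi)-2|\theta|\sqrt{xd}-\sum_j\theta_j^2/w_j,\qquad\phi=\sum_i\lambda_i\zeta^i+\frac{|v_2|}{\sqrt d}\,\xi.$$

In the limit, $\phi$ is $N(0,x)$ and independent of $(y,\zeta^t)$. Choose

$$\theta=(\sqrt{1-x}\,w\omega+\beta\phi)1_{I\setminus D}.$$

The restriction to $I$ costs little when $Y_1$ is large. The removal of $D$ then costs little when $\epsilon_2$ is small, by uniform integrability. Neither choice depends on $Y_2$ or $t$, since the limit law of $(y,\zeta^t,\phi)$ on $I$ does not.

After division by $d$, the value is therefore as close as we wish to

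$$(1-x)\langle w\omega^2\rangle+x\langle\beta+\beta^2\rangle-2\sqrt{x\big((1-x)\langle w^2\omega^2\rangle+x\langle\beta^2\rangle\big)}.$$

With the values of Lemma 3.1, this is at least

$$\langle G\rangle+1+x\kappa-2\sqrt{\kappa x(2-x)}.$$

Put $\rho=\sqrt{2\kappa}<1$. Since $(1+x/2)^2-2x(2-x)=(1-3x/2)^2\ge0$,

$$1+x\kappa-2\sqrt{\kappa x(2-x)}\ \ge\ 1+\tfrac12x\rho^2-\rho(1+\tfrac x2)=(1-\rho)(1-\tfrac12x\rho)\ \ge\ c_0.$$

This proves (b).

(c) Let $H'_D$ be defined like $H_D$, with the rows $A'_j$ in place of $N_j$. The argument for (b), with $x=1$ and without projections, gives $H'_D\succeq\frac34c_0$.

By (3.8), $N-A'$ has bounded rank. Replacing $N,H_\emptyset$ by $A',H'_\emptyset$ thus changes the quantity in (c) by $o(1)$. The weights $w_j$ are independent of $A'$.

Put $\tau_i=d^{-1}\operatorname{tr}(H'_\emptyset)^{-i}$. Concentration of quadratic forms and the Sherman–Morrison formula give, uniformly in $j$,

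$$A_j'\cdot(H'_{\{j\}})^{-i}A'_j=\tau_i+o(1),\qquad(H'_\emptyset)^{-1}A'_j=\frac{(H'_{\{j\}})^{-1}A'_j}{1+w_j\tau_1+o(1)}.$$

Let

$$\Theta(\tau)=\Big\langle\frac{w\tau}{1+w\tau}\Big\rangle-\langle G\rangle\tau .$$

Take the traces of $(H'_\emptyset)^{-1}H'_\emptyset$ and $(H'_\emptyset)^{-2}H'_\emptyset$. Up to errors that are small when $Y_1$ is large, we find

$$\Theta(\tau_1)=1,\qquad\Theta'(\tau_1)=\tau_1/\tau_2\ge\tfrac34c_0.$$

The function $\Theta$ is concave. By (3.3), $\Theta(1)=1$ and $\Theta'(1)=1-\langle\beta^2\rangle>0$. Hence $\tau_1$ is close to 1 and $\tau_2$ is close to $1/(1-\kappa)$. The quantity in (c) is then close to

$$\Big\langle\frac{w^2}{(1+w)^2}\Big\rangle\tau_2,$$

and so to $\kappa/(1-\kappa)$. This is less than 1 by (3.4). □

*Proof of Proposition 3.2* At first we discard the outer indices. Outside an event of probability $e^{-\sqrt d}$, the counting measure of the gaps in $[-Y_2,Y_2]$, divided by $d$, is within $o(1)$ of its limit in the bounded Lipschitz metric. Condition on these gaps and on $u^0$, and represent the rows of $Z$ as $|z_j|A_j/|A_j|$.

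Let $\mathcal E$ be the set of matrices which satisfy Lemma 3.4, have norm at most $Ce^{Y_2/2}$, and have norm at most $Ce^{Y_1/2}$ on the rows $I$. Its probability is at least $1/2$ for large $d$. This is uniform in $\sigma$, as one sees by passing to a weakly convergent sequence of laws.

By Gaussian isoperimetry, outside an event of probability $e^{-c\sqrt d}$, $Z$ is within $\epsilon_4$ in norm of a matrix of $\mathcal E$. We use the notation of Lemma 3.4 for that matrix. The iteration is Lipschitz, so $|\bar u-u|\le C(Y_2,t)\epsilon_4\sqrt d$. With Lemma 3.3 this gives

$$|\nabla f(\bar u)|\le\big(\gamma+C(Y_2,t)\epsilon_4+C/Y_2\big)\sqrt d.\tag{3.10}$$

Let $|v-\bar u|\le2\epsilon_3\sqrt d$, and take $\gamma\le\epsilon_3$. We compare $\nabla^2f(v)$ with $H_\emptyset$.

- On $I$, the vector $(\ell''(p_j(v))-w_j)_j$ has norm at most $C(Y_1)\epsilon_3\sqrt d$. Its entries are thus at most $\sqrt{\epsilon_3}$ outside a set $D$ of at most $C(Y_1)\epsilon_3d$ indices.
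- On $I$, the matrix with rows $n_j(v)-N_j$ has norm at most $C(Y_1)\epsilon_3$.
- By Lemma 3.3, the indices outside $I$ add to the first sum of the Hessian in (3.6) a nonnegative matrix of rank at most $Cd/Y_1^2$.
- The scalar term of the Hessian is within $C/Y_1^2+C(Y_1)\epsilon_3$ of $-\langle G\rangle$.

Lemma 3.4(b) now gives (b). By strong convexity and (3.10), $f$ has a critical point whose distance from $\bar u$ is an arbitrarily small multiple of $\sqrt d$. This proves the first part of (a), and (c) follows from Lemma 3.3.

By (3.6) and $\ell''\le2$, we have

$$Q\preceq2H^{-1}(H+\langle G\rangle+1)H^{-1}.$$

So $\|Q\|\le C$ with $C$ independent of $Y_1$. The same bound holds for the analogous matrix built from $H_\emptyset$.

Compare the matrix with columns $r_j$ and the matrix with columns $1_I(j)w_jH_\emptyset^{-1}N_j$. By the four points above, they differ by a matrix of small norm plus a matrix whose rank is a small multiple of $d$. Both have bounded norm. Their squared Hilbert–Schmidt norms therefore differ by a small multiple of $d$, and (d) follows with $\kappa_1=(1+\kappa')/2$.

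It remains to restore the outer indices, which are independent of $\hat u$. For such an index,

$$p_j(\hat u)=y(x_j)+x_j\cdot(\hat u-u_j)+O(1),$$

and a similar formula holds for $y_j$. Both exceed $Y/8$ except with probability $e^{-cY^2}$. The mean number of outer indices is at most $me^Y$, so this holds for all of them with probability $1-e^{-c\sqrt d}$.

They then change neither $\bar u$ nor the function $f$ near $\hat u$. Statement (b) persists, because Lemma 3.3 covers all the indices. □

**Lemma 3.5** *Start with a good star. Delete any set of outer indices, displace the origin by at most $d^{-5/4}$, and displace one report $z_j$ by $\delta/d$, where $|\delta|\le d^{-1/5}$. Then the estimated centre moves by $\delta'/d$. One has $\delta'=0$ if $j\notin S$, and otherwise*

$$\delta'=r_j\,(n_j\cdot\delta)+d^{-1}\ell'(p_j)H^{-1}\delta+O(|\delta|^2\log^2d),\tag{3.11}$$

*with $n_j,p_j$ evaluated at $\hat u$. In particular, $\delta'=0$ when $\delta=0$.*

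*Proof* The gaps change by $o(1)$ and $Z$ changes by $o(1)$ in norm. So $\bar u$ changes by $o(\sqrt d)$, and the new ball of minimization lies in the region of Proposition 3.2(b). The new function is strongly convex there, since restoring one index lowers the Hessian by at most $C/d$.

Viewed as a function of the candidate centre, $f$ does not involve the origin. Near the old minimizer it involves only the indices in $S$. At that point the new gradient has norm $O(|\delta|)$, and it vanishes if $j\notin S$. The rule therefore selects a critical point with $|\delta'|\le C|\delta|$.

By Proposition 3.2(c), the third derivatives in $(\delta,\delta')$ are $O(\log^{3/2}d)$. A Taylor expansion of the equation $\nabla f=0$ gives (3.11). □

## 4 A proof of Theorem 1.2

Give each sphere $i$ an independent mark $u_i^0$, uniform on the sphere of radius $\sqrt{ad}$ and constant in time. For a marked packing we define messages $c^l_{i\to i'}$, starting from $c^0_{i\to i'}=x_i-u_i^0/d$.

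The message $c^{l+1}_{i\to i'}$ is the estimated centre of Sect. 3, computed with origin $x_i$, mark $u_i^0$ and reports

$$c^l_{j\to i}-x_i,\qquad j\ne i,i',\quad y(x_j-x_i)\le Y/2.$$

For $\sigma$ we take the law of $d\,|c^l_{j\to i}-x_j|^2$ in the Poisson tree. By construction it is carried by $[a-\epsilon_1,a+\epsilon_1]$.

Let $\mathbf c$ be the message of level $k$ at the tagged sphere, with no neighbour excluded. For every packing,

$$|\mathbf c-x_0|\le\sqrt{(a+\epsilon_1)/d}.\tag{4.1}$$

Increments of $\mathbf c$ are understood in $\mathbb R^d$.

**Proposition 4.1** *Let $\Delta_i\mathbf c$ be the change in $\mathbf c$ when sphere $i$ attempts one move of size at most $h\le d^{-5/4}$. Then*

$$\mathcal D:=\mathbb E_{\hat\mu}\sum_i|\Delta_i\mathbf c|^2\le\exp(-cd^{1/5}).$$

*Proof* A pair with gap at most $Y/2$ after a move had gap at most $Y$ before it. So only the spheres in the neighbourhood of Theorem 1.1(iii) contribute, and each contributes at most 1.

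In the Poisson tree, let $c_j$ be the message that $j$ sends to its parent $i$, and put $n_j=c_j-c_i$. The subtrees are independent, rotation invariant, and independent of the edges above them. Proposition 3.2 therefore applies at each internal vertex. Write $Q_j$ for the matrix $Q$ at $j$.

The direction of $x_j-x_i$ is uniform and independent of $Q_j$, and $n_j=x_j-x_i+O(d^{-1/2})$. Fix $\kappa_2\in\,]\kappa_1,1[$. When the star at $j$ is good, concentration on the sphere gives

$$n_j^TQ_jn_j\le\kappa_2\tag{4.2}$$

except with probability $e^{-cd}$.

Call the neighbourhood good if it is a tree, all its stars are good, and (4.2) holds at every internal vertex other than the root. By Theorem 1.1(iii) and a union bound, this fails with probability at most $e^{-c\sqrt d}$.

Outside the event in (2.9), the neighbourhood has at most $\exp(2d^{9/20})$ vertices. On that event it has at most $(2K)^d$. So neighbourhoods that are not good contribute at most $e^{-c\sqrt d}$ to $\mathcal D$.

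Now fix a good neighbourhood. By Lemma 3.5, moving a sphere of depth less than $k$ changes no message. This includes the tagged sphere itself.

Moving a sphere of depth $k$ changes the messages on its path to the root. Let $\delta_j/d$ be the change at $j$; initially $|\delta_j|\le d^{-1/4}$. If $i$ is the parent of $j$, then (3.11) gives

$$\delta_i=r_j(n_j\cdot\delta_j)+o(|\delta_j|).$$

Here $|r_j|\le C$, and $|n_i\cdot r_j|\le\sqrt{\kappa_2}$ by (4.2) when $i$ is not the root.

For a small constant $\nu>0$, the quantity $|n_j\cdot\delta_j|+\nu|\delta_j|$ therefore decreases geometrically along the path. In particular Lemma 3.5 applies at every step. Moreover $|\delta_j|\le d^{-3}$ from height $l_0=\lceil C\log d\rceil$ on, where height is measured from depth $k$.

Let $\Gamma_j$ be the sum of $\mathbb E[\delta_j\delta_j^T]$ over the spheres of depth $k$ below $j$, the expectation being over the proposed move. Each star transmits changes from at most $Cd$ children. So at height $l_0$,

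$$\|\Gamma_j\|\le(Cd)^{l_0}.$$

Above that height, (3.11) reads $\delta_i=r_j(n_j\cdot\delta_j)+e$, with

$$e=d^{-1}\ell'(p_j)H^{-1}\delta_j+O(d^{-2}|\delta_j|).$$

The sum of $\mathbb E[ee^T]$ over the spheres below $j$ has norm at most $Cd^{-2}\|\Gamma_j\|$. Each move acts through only one child of $i$. Summing over the at most $Cd$ relevant children gives

$$\Gamma_i\preceq(1+\nu)\Big(\max_jn_j^T\Gamma_jn_j\Big)Q_i+\frac C{\nu d}\max_j\|\Gamma_j\|\,\mathrm{Id}.\tag{4.3}$$

Let $\gamma_l$ be the maximum of $n_j^T\Gamma_jn_j+\nu\|\Gamma_j\|$ over the vertices of height $l$. By (4.2), (4.3) and $\|Q_i\|\le C$,

$$\gamma_{l+1}\le\big((1+\nu)(\kappa_2+C\nu)+o(1)\big)\gamma_l\qquad(l_0\le l\le k-2).$$

The factor is less than a constant below 1 when $\nu$ is small. A last use of (4.3) shows that, at the root,

$$\operatorname{tr}\Gamma\le\exp(C\log^2d-ck).$$

This proves the proposition. □

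By the proof of Theorem 1.1(ii), it suffices to prove Theorem 1.2 for the corrected chain. Run it in continuous time, each sphere attempting moves at rate 1, up to time $T=2\exp(d^{1/6})$. With probability tending to 1, this includes the required number of sweeps.

With the tag and the marks included, the chain is stationary and reversible. The increments of $\mathbf c$ are antisymmetric under time reversal. Subtracting the drift, forwards and backwards in time, gives martingales $M$ and $\hat M$ such that

$$2(\mathbf c_t-\mathbf c_0)=M_t-(\hat M_T-\hat M_{T-t}),\qquad\mathbb E|M_T|^2=\mathbb E|\hat M_T|^2\le T\mathcal D.$$

This is the decomposition of Lyons and Zheng [15]. Doob's inequality and Proposition 4.1 give

$$\mathbb P\Big(\sup_{t\le T}|\mathbf c_t-\mathbf c_0|>1/d\Big)\le Cd^2T\mathcal D\le\exp(-c'd^{1/5}).$$

Outside this event, (4.1) confines the tagged centre to the ball of radius $\sqrt{(a_*+\epsilon)/d}$ about $\mathbf c_0$.

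The mean number of spheres that are not confined is thus at most $\exp(-c'd^{1/5})\,\mathbb E_\mu\#X$. Markov's inequality and Theorem 1.1(i) complete the proof of Theorem 1.2. □

## 5 Application to rates of convergence

*Proof of Corollary 1.3* Put $\rho=2\sqrt{(a_*+1)/d}$. Let $E_X$ be the set of packings that have a centre within distance $\rho$ of at least half of the points of $X$. By Theorem 1.2, the minimum of $T_h^n(X,E_X)$ over the stated range of $n$ tends to 1 in probability.

The law $\pi_X$ is translation invariant and has at most $2^d$ centres per unit volume. Under it, a given point is within $\rho$ of a centre with probability at most $(2\rho)^d$. Markov's inequality gives $\pi_X(E_X)\le2(2\rho)^d$, which tends to 0. □

*Remark 1* If the insertion and deletion chain has mixing time $t_{\rm mix}$, then $\|\mu-\pi\|_{TV}\le Ct_{\rm mix}/T_*$, where $\pi$ is the equilibrium measure of Sect. 2. So, on admissible tori and for $\varphi>\varphi_g$, at least one of two statements holds:

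- the conclusions of Theorem 1.2 and Corollary 1.3 hold with $\pi$ in place of $\mu$;
- along a subsequence of dimensions, insertion and deletion has mixing time at least $c\exp(e^{\sqrt d})$.

We do not know which.
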